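# Finiteness and approximation of equilibria in one-dimensional deterministic mean field games with analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mean field games on the real line with control-affine dynamics and real analytic costs and interaction kernels. The running cost is coercive and has a positive second derivative in the control. The initial distribution is compactly supported and consists of a piecewise analytic density and finitely many atoms. No monotonicity, smallness or genericity is assumed, and the value function may have shocks. We prove that the set of Lagrangian equilibria is homeomorphic to a finite polyhedron, and that every nonempty finite polyhedron occurs. We also prove a Hölder error bound for approximate equilibria supported in a fixed bounded set. It gives an algebraic rate, with a game-dependent exponent, at which entropy-regularized finite games approach the equilibrium set. For additive symmetric pairwise interactions and atomless initial distributions, the whole fictitious play sequence converges. Examples with a Dirac initial distribution show that finiteness and the error bound both fail in dimension two.

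**AMS-Subject Classification:** 91A16, 49N80, 32B20, 65M15, 91A26.

## 1. Introduction

Mean field games (MFGs), due to Lasry and Lions [23] and to Huang, Malhamé and Caines [21], model strategic interaction in large populations of small players. In the deterministic case an equilibrium can be described as a probability measure on trajectories, called a Lagrangian equilibrium [10, 11]. This article concerns the structure and the approximation of the set of such equilibria when a typical player follows

$$\dot\gamma(t)=A(t,\gamma(t))+B(t)\alpha(t)\quad\text{for a.e. }t\in\,]0,T[.\tag{1.1}$$

Hadikhanloo and Silva [20] approximated deterministic MFGs by entropy-regularized games with finitely many times and states. Gianatti and Silva [18] extended the method to control-affine dynamics, and Gianatti, Silva and Zorkot [19], our starting point, allowed costs of polynomial growth. These results rest on compactness. Without monotonicity they give convergent subsequences and no rate, as does the recent analysis in [13]. Rates were obtained under displacement monotonicity in [24].

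Games that are not monotone can have several equilibria [3]. Generic properties and structural stability of first order games are studied in [7]. For second order games, solutions with an invertible linearization are isolated and can be learned or approximated locally [8, 4]. For potential games, Cardaliaguet and Hadikhanloo [11] showed that the cluster points of fictitious play are equilibria. These works leave three questions open for a given, possibly degenerate, deterministic game. How complicated can its equilibrium set be? How far from that set can an approximate equilibrium lie? Does fictitious play settle on one equilibrium?

We address these questions on the real line, for analytic data satisfying (H1)–(H3) below. The possible equilibrium sets are, up to homeomorphism, exactly the nonempty finite polyhedra (Theorem 2.1). In particular there are finitely many components, as for finite games [22]. The distance to the equilibrium set is bounded by a power of the exploitability and of the error in the initial distribution (Theorem 2.2). Hence the scheme of [19] has an algebraic rate throughout the regime in which it was known to converge (Theorem 5.1). Under the additional symmetry assumption (H4), fictitious play for the continuous game converges (Theorem 5.2). We know of no earlier results of this kind for first order games with shocks in the absence of monotonicity and nondegeneracy.

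Reducing an analytic Fredholm equation to finite dimensions is a classical method; see Simon [25]. It does not apply directly here, because the best response is set-valued at atoms and need not be smooth when shocks appear or merge. We show that the number of shocks at the initial time stays bounded on a whole Banach neighbourhood of any cost. We then treat the endpoints of the gaps they open in the final distribution, and the masses into which atoms split, as *free* parameters. The equilibrium condition separates into an analytic Fredholm equation and an optimality condition, and the latter becomes subanalytic after the reduction. Counting shocks through critical points is familiar for scalar conservation laws [26], and subanalytic methods for value functions go back to [27].

The results have two main restrictions. First, Theorems 2.1 and 2.2 are false in the plane, although our counterexamples start from a Dirac mass. We do not know whether they hold in higher dimensions for piecewise analytic densities. Second, the control cost must be nondegenerate. The double-well potentials, Gaussian couplings and truncated Gaussian densities used in the experiments of [19] are admissible, with couplings of either sign. Their control cost $a^4/4$ is not, whereas $a^4/4+\delta a^2$ is for every $\delta>0$.

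Section 2 gives the assumptions and states the two main theorems. Section 3 studies optimal trajectories, and Section 4 carries out the reduction. Section 5 treats finite games and fictitious play. Section 6 contains the examples.

## 2. Preliminaries

Let $\Gamma=C([0,T];\mathbb R)$, with the supremum norm, let $\Gamma_R$ be its closed ball of radius $R$ centred at $0$, and let $e_t(\gamma)=\gamma(t)$. We write $\mathcal P(\cdot)$ for Borel probability measures, $\sharp$ for push-forward and $d_1$ for the 1-Wasserstein distance. *Analytic* means real analytic; on a closed set it means analytic on a neighbourhood. Intervals may be single points.

The running and final costs are

$$\ell(t,a,x,\mu)=L\big(t,a,x,K\mu(x)\big),\qquad g(x,\mu)=G\big(x,K\mu(x)\big),\qquad K\mu(x)=\int K(x,y)\,d\mu(y)\in\mathbb R^q .$$

We use the following assumptions.

**(H1)** The functions $L\colon[0,T]\times\mathbb R^2\times\mathbb R^q\to\mathbb R$, $G\colon\mathbb R\times\mathbb R^q\to\mathbb R$ and $K\colon\mathbb R^2\to\mathbb R^q$ are analytic, $K$ and $\partial_xK$ are bounded, and $\partial_a^2L>0$. Put $\kappa=1+\sup|K|$. There are $p>1$ and positive constants $c$, $C$ and $C_R$ $(R>0)$ such that, for $|z|\le\kappa$,

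$$L(t,a,x,z)\ge c|a|^p-C,\qquad G(x,z)\ge -C,$$
$$|L|+|\partial_xL|+|\partial_zL|\le C_R(1+|a|^p)\quad\text{if }|x|\le R .$$

**(H2)** The real-valued functions $A$ and $B$ are analytic, $B$ does not vanish, and $|A(t,x)|\le C(1+|x|)$.

**(H3)** The initial probability distribution is a finite sum

$$m_0=\sum_{i\in\mathcal I_c}\rho_i\mathbf 1_{I_i}\,dx+\sum_{i\in\mathcal I_a}\mu_i\delta_{x_i},$$

where each $\rho_i$ is nonnegative and analytic on a compact interval $I_i$, the $x_i$ are distinct and $\mu_i>0$. Either sum may be empty.

The last assumption is used only in Section 5.2.

**(H4)** The measure $m_0$ has no atoms, $q=2$, $L=\ell_0(t,a,x)+z_1$, $G=g_0(x)+z_2$, and $K(x,y)=K(y,x)$.

A *field* is a continuous function $w\colon[0,T]\times\mathbb R\to\mathbb R^q$ with $|w|\le\kappa$. A measure $\xi\in\mathcal P(\Gamma)$ generates the field

$$w_\xi(t,x)=\int K(x,\gamma(t))\,d\xi(\gamma).$$

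Eliminating the control from (1.1), set

$$\mathcal L^w(t,x,v)=L\Big(t,\frac{v-A(t,x)}{B(t)},x,w(t,x)\Big),\qquad g^w(x)=G(x,w(T,x)),$$
$$J_w(\gamma)=\int_0^T\mathcal L^w(t,\gamma,\dot\gamma)\,dt+g^w(\gamma(T)),$$

with $J_w(\gamma)=+\infty$ if $\gamma$ is not absolutely continuous. The value function at time zero and the regret of a path are

$$u_w(x)=\inf_{\gamma(0)=x}J_w(\gamma),\qquad r_w(\gamma)=J_w(\gamma)-u_w(\gamma(0)).$$

A path is *$w$-optimal* if its regret is zero. A *best response* to $w$ is a measure $\xi\in\mathcal P(\Gamma)$ concentrated on $w$-optimal paths with $e_0\sharp\xi=m_0$.

**Problem 2.1.** Find $\xi\in\mathcal P(\Gamma)$ which is a best response to $w_\xi$.

This is the notion of equilibrium in [19]. Let $\mathcal E$ be the set of solutions, with the distance $d_1$.

**Theorem 2.1.** *Assume (H1)–(H3). Then $\mathcal E$ is nonempty, and there are finitely many pairs $(t_j,n_j)\in[0,T]\times\mathbb N$ such that*

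$$\Pi(\xi)=\Big(\int\gamma(t_j)^{n_j}\,d\xi(\gamma)\Big)_j$$

*is a homeomorphism of $\mathcal E$ onto a compact subanalytic set. In particular $\mathcal E$ is homeomorphic to a finite polyhedron, so it has finitely many connected components and is finite unless it contains an arc.*

*Conversely, every nonempty finite polyhedron is homeomorphic to the equilibrium set of a game satisfying (H1)–(H3).*

We measure the failure of $\xi$ to solve Problem 2.1 by

$$\operatorname{err}(\xi)=\int r_{w_\xi}\,d\xi+d_1(e_0\sharp\xi,m_0).$$

The first term is the exploitability.

**Theorem 2.2.** *Assume (H1)–(H3). For every $R_0>0$ there are $C>0$ and $\theta\in\,]0,1]$, depending on $R_0$ and on the game, such that*

$$\min_{\xi^*\in\mathcal E}d_1(\xi,\xi^*)\le C\operatorname{err}(\xi)^\theta\quad\text{for all }\xi\in\mathcal P(\Gamma_{R_0}).$$

Both theorems are proved in Section 4, except for the converse in Theorem 2.1, which is proved in Section 6.1.

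Here *subanalytic* means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions on compact semialgebraic sets. It is stable under finite Boolean operations, products and projections, and hence under maxima and minima over subanalytic families. We use the following facts.

- **(S1)** A compact subanalytic set is homeomorphic to a finite polyhedron [14].
- **(S2)** If $f\ge0$ is continuous and subanalytic on a compact set and $f^{-1}(0)\neq\emptyset$, then $\operatorname{dist}(s,f^{-1}(0))\le Cf(s)^\theta$ for some $C,\theta>0$ [5, 14].
- **(S3)** Let $\psi$ be continuous and subanalytic on a closed ball centred at $s_0$, and differentiable at $s_0$ with $\nabla\psi(s_0)=0$. Then there are $C$ and $\vartheta\in\,]1/2,1[$ such that $|\psi(s)-\psi(s_0)|^\vartheta\le C|\nabla\psi(s)|$ at all points of differentiability near $s_0$ [6, Theorem 3.1].
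- **(S4)** The ring of analytic functions on a compact semialgebraic set is Noetherian [17]. So any family of such functions has the same common zeros as some finite subfamily.

We also use the analytic implicit and inverse function theorems in Banach spaces [9].

## 3. The optimal trajectories of a typical player

Assume (H1)–(H3). Fix $R_0$, enlarged if necessary so that $\operatorname{supp}m_0\subset[-R_0,R_0]$, and put $I=[-R_0-1,R_0+1]$. Starting from $I$, the null control costs at most some $C_0$ independent of the field. Coercivity and Grönwall's lemma then give $R$ such that, for every field $w$,

$$\gamma(0)\in I,\quad J_w(\gamma)\le C_0+1\quad\Longrightarrow\quad\|\gamma\|_\infty\le R-2,\quad\|\dot\gamma\|_{L^p}\le R.\tag{3.1}$$

Optimal paths exist by Tonelli's theorem. By (3.1), those starting in $I$, and $u_w|_I$, depend only on the restriction of $w$ to $[0,T]\times[-R,R]$.

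Let $U\subset\mathbb C$ be the open $\delta$-neighbourhood of $[-R,R]$, with $\delta$ so small that $K$ extends holomorphically near $\overline U\times\overline U$. Let $E$ be the real Banach space, with the supremum norm, of continuous maps $w\colon[0,T]\times\overline U\to\mathbb C^q$ that are holomorphic in $x\in U$ and real for real $x$. Set

$$\mathcal W=\Big\{w\in E:\ \|w\|<1+\sup_{\overline U\times\overline U}|K|,\quad |w|<\kappa\text{ on }[0,T]\times[-R,R]\Big\}.$$

This set is open and convex, and it contains $w_\xi$ for all $\xi\in\mathcal P(\Gamma_R)$. We view its elements as fields by extending them constantly in $x$ outside $[-R,R]$. By Cauchy's estimates, each $x$-derivative of $w\in E$ is bounded on $[-R,R]$ by a multiple of $\|w\|$.

Convexity and (H1) give $|\partial_aL|\le C(1+|a|^p)$ for $|x|\le R$ and $|z|\le\kappa$. So $\partial_x\mathcal L^w$ and $\partial_v\mathcal L^w$ are bounded by $C(1+|v|^p)$ there. For $\gamma$ as in (3.1), $w,w'\in\mathcal W$ and $|h|\le1$, it follows that

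$$|J_{w'}(\gamma+h)-J_w(\gamma)|\le C(|h|+\|w-w'\|).\tag{3.2}$$

Hence $(w,x)\mapsto u_w(x)$ is Lipschitz on $\mathcal W\times I$. Together with weak lower semicontinuity, (3.1) and (3.2) give a closedness property:

**(C)** If $w_n\to w$ in $\mathcal W$, $\gamma_n(0)\in I$ and $r_{w_n}(\gamma_n)\to0$, then a subsequence of $(\gamma_n)$ converges uniformly to a $w$-optimal path.

Let $H^w(t,x,P)=\sup_v\{Pv-\mathcal L^w(t,x,v)\}$. Since $L$ is superlinear and $\partial_a^2L>0$, this is an analytic function of $(t,x,P,w(t,x))$. Consider the system

$$\dot\gamma=\partial_PH^w(t,\gamma,P),\qquad\dot P=-\partial_xH^w(t,\gamma,P),\qquad P(T)=-(g^w)'(\gamma(T)).\tag{3.3}$$

Its right-hand side is Lipschitz in $(\gamma,P)$ on bounded subsets of $[-R,R]\times\mathbb R$, uniformly in $t$ and $w\in\mathcal W$.

**Lemma 3.1.** *There is $C_1$ with the following property. Let $w\in\mathcal W$, $x=\gamma(0)\in I$ and $r=r_w(\gamma)\le1$. Then there is a pair $(\tilde\gamma,\tilde P)$, of norm at most $C_1$ in $W^{1,\infty}$, such that*

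$$\tilde\gamma(0)=x,\qquad\|\tilde\gamma-\gamma\|_\infty\le\sqrt r,\qquad J_w(\tilde\gamma)\le J_w(\gamma).$$

*It satisfies the terminal condition in (3.3) exactly, and the differential equations up to an error $C_1\sqrt r$ in $L^\infty$. Moreover,*

$$u_w(x+h)\le u_w(x)+r-\tilde P(0)h+C_1h^2\quad\text{if }|h|\le1,\ x+h\in I.\tag{3.4}$$

*Proof.* The absolutely continuous paths starting at $x$ form a complete space for the distance $\|\dot\gamma_1-\dot\gamma_2\|_{L^1}$. On it $J_w$ is bounded below and, by Fatou's lemma, lower semicontinuous. Ekeland's principle [15] gives $\tilde\gamma$ within distance $\sqrt r$ of $\gamma$, with no larger cost, which minimizes $J_w+\sqrt r\operatorname{dist}(\cdot,\tilde\gamma)$. If $r=0$, take $\tilde\gamma=\gamma$. Define

$$\tilde P(t)=-(g^w)'(\tilde\gamma(T))-\int_t^T\partial_x\mathcal L^w(s,\tilde\gamma,\dot{\tilde\gamma})\,ds,\qquad \bar P=\partial_v\mathcal L^w(t,\tilde\gamma,\dot{\tilde\gamma}).$$

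By (3.1), $\tilde P$ is uniformly bounded. For Lipschitz $\varphi$, dominated convergence gives

$$\frac{d}{ds}J_w(\tilde\gamma+s\varphi)\Big|_{s=0}=\int_0^T(\bar P-\tilde P)\dot\varphi\,dt-\tilde P(0)\varphi(0).\tag{3.5}$$

Taking $\varphi(0)=0$ shows that $|\bar P-\tilde P|\le\sqrt r$ a.e. By Legendre duality, $\dot{\tilde\gamma}=\partial_PH^w(t,\tilde\gamma,\bar P)$ and $\dot{\tilde P}=-\partial_xH^w(t,\tilde\gamma,\bar P)$. This gives the $W^{1,\infty}$ bound and the error in (3.3). Finally, (3.4) follows by expanding $J_w(\tilde\gamma+h)$ to second order in $h$. ∎

With $r=0$, the lemma shows that optimal paths from $I$ solve (3.3) and are uniformly Lipschitz. In particular, *an optimal path is determined by its final point*. Optimal paths from $I$ are also ordered:

$$\gamma_1(0)<\gamma_2(0)\quad\Longrightarrow\quad\gamma_1(T)<\gamma_2(T).\tag{3.6}$$

Otherwise the two paths meet. Exchanging their tails preserves the sum of the costs, so both new paths are optimal. One of them starts at $\gamma_1(0)$ and ends at $\gamma_2(T)$, contradicting the preceding observation.

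Let $Y_w$ be the set of final points of $w$-optimal paths from $I$; it is compact by (C). Let $\gamma^w_x$ be the optimal path from $x$ with the smallest final point. By (3.6) and (C), it depends measurably on $x$.

Best responses thus exist, form a convex set, and are supported in a fixed compact subset of $\Gamma_R$. Their graph is closed by (C). The Kakutani–Fan–Glicksberg theorem shows, as in [10], that $\mathcal E$ is nonempty and compact.

The next proof averages the oscillation of the gradient of a semiconcave function. A related device is used for optimal transport maps in [12].

**Lemma 3.2.** *Let $w\in\mathcal W$ and let $\eta$ be a positive measure on $\Gamma_R$ such that $e_0\sharp\eta$ is the absolutely continuous part of $m_0$. Then, with $C$ independent of $w$ and $\eta$,*

$$\int\|\gamma-\gamma^w_{\gamma(0)}\|_\infty\,d\eta\le C\Big(\int r_w\,d\eta\Big)^{1/2}.$$

*Proof.* For $|x|\le R_0$ and $0<h\le1$, put

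$$\omega_h(x)=\frac{2u_w(x)-u_w(x+h)-u_w(x-h)}h+2C_1h .$$

This is nonnegative by (3.4) with $r=0$. The integral of the second difference telescopes and $u_w$ is Lipschitz, so $\int_{-R_0}^{R_0}\omega_h\,dx\le Ch$.

Let $\gamma(0)=x$ and $r=r_w(\gamma)\le1$, and let $P_x$ be the momentum of $\gamma^w_x$. Applying (3.4) with $\pm h$ to both paths gives $|\tilde P(0)-P_x(0)|\le\omega_h(x)+2r/h$. Grönwall's lemma and $\sqrt r\le h+r/h$ then yield

$$\|\gamma-\gamma_x^w\|_\infty\le C\big(\omega_h(x)+h+r/h\big).$$

This also holds for $r>1$, since both paths lie in $\Gamma_R$. Integrate, use that $e_0\sharp\eta$ has a bounded density, and optimize over $h\in\,]0,1]$. The case $\int r_w\,d\eta>1$ is trivial. ∎

We now use analyticity.

**Proposition 3.1.** *Let $w_*\in\mathcal W$. There are a finite union $Y$ of compact intervals, a ball $\mathcal U\subset\mathcal W$ centred at $w_*$, integers $N,k\ge1$ and constants $r_0,C>0$ such that the following hold.*

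*(i) For $(y,w)$ in a neighbourhood of $Y\times\mathcal U$, system (3.3) has a unique solution $(\gamma_{y,w},P_{y,w})$ with $\gamma_{y,w}(T)=y$ and $\|\gamma_{y,w}\|_\infty<R$. As a map into $C^1([0,T])^2$ it is analytic in $(y,w)$, and each of its derivatives is bounded on $Y\times\mathcal U$. We write*

$$X(y,w)=\gamma_{y,w}(0),\qquad S(y,w)=J_w(\gamma_{y,w}).$$

*(ii) If $w\in\mathcal U$, $\gamma(0)\in I$ and $r_w(\gamma)\le r_0$, then $\gamma(T)\in Y$.*

*(iii) For $w\in\mathcal U$, $x\in\mathbb R$ and $0\le h\le1$, the set $\{y\in Y:|X(y,w)-x|\le h\}$ is a union of at most $N$ intervals of length at most $Ch^{1/k}$.*

*(iv) For $w\in\mathcal U$, the set $Y_w$ is a union of at most $N$ compact intervals. The map $X(\cdot,w)\colon Y_w\to I$ is nondecreasing and onto, and it takes the same value at both ends of each gap of $Y_w$.*

*Proof.* Let $O$ be the set of $y$ for which (3.3), with $w=w_*$, has a solution with $\gamma(T)=y$ and $\|\gamma\|_\infty<R$. It contains $Y_{w_*}$.

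Write (3.3) as an integral equation in $C([0,T])^2$. By Cauchy's formula, the map

$$(\gamma,w)\mapsto\big(w(\cdot,\gamma(\cdot)),\partial_xw(\cdot,\gamma(\cdot))\big)$$

is analytic for $\|\gamma\|_\infty<R$. So the equation is analytic in $(\gamma,P,y,w)$. Its linearization in $(\gamma,P)$ is a linear Volterra equation and is invertible. The implicit function theorem shows that $O$ is open and that the solution is analytic near $O\times\{w_*\}$. By (3.3) it is also analytic with values in $C^1$. The first variation formula (3.5) gives

$$\partial_yS=-P_{y,w}(0)\,\partial_yX .$$

We claim that $X(\cdot,w_*)$ is not constant on any component $O'$ of $O$ that meets $Y_{w_*}$. If it were, $S(\cdot,w_*)$ would be constant on $O'$ too. All the paths $\gamma_{y,w_*}$ with $y\in O'$ would then have the same initial point and cost as an optimal path, so $O'\subset Y_{w_*}$. Since $Y_{w_*}$ is a compact subset of $O$, the endpoints of $O'$ would belong to $O$, which is impossible.

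Choose $Y$ inside these components with $Y_{w_*}\subset\operatorname{int}Y$. For small $\mathcal U$, assertion (i) follows from the compactness of $Y$ and Cauchy's estimates, and (ii) follows from (C).

By the claim, at each point of $Y$ some derivative $\partial_y^jX(\cdot,w_*)$ with $j\ge1$ is nonzero. After shrinking $\mathcal U$, we can therefore split $Y$ into finitely many compact intervals, say $n$, on each of which

$$|\partial_y^jX(\cdot,w)|\ge c>0\quad\text{for some }j\in\{1,\dots,k\}\text{ and all }w\in\mathcal U.$$

By Rolle's theorem, each of them splits into at most $k$ compact intervals, depending on $w$, on which $X(\cdot,w)$ is strictly monotone. The set in (iii) meets such a piece in an interval, say of length $\lambda$. The $j$-th finite difference with step $\lambda/j$ gives $c(\lambda/j)^j\le2^jh$. This proves (iii).

By (3.6), $X(\cdot,w)\colon Y_w\to I$ is nondecreasing, and it is onto. So it takes equal values at the ends of any gap $]y,y'[$. The gap meets $Y$, because we may assume $Y_w\subset\operatorname{int}Y$ by (C), and it cannot lie in one piece of strict monotonicity. Hence it contains an endpoint of a piece. There are thus at most $2nk$ gaps, and we take $N=2nk+1$. ∎

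## 4. The finite dimensional reduction

Fix $w_*\in\mathcal W$ and keep the notation of Proposition 3.1. Set $I_i=\{x_i\}$ for $i\in\mathcal I_a$. Choose $\delta_0\in\,]0,1/2[$ such that each $\rho_i$ is analytic on the closed $2\delta_0$-neighbourhood of $I_i$, and let

$$Y^i=\{y\in Y:\operatorname{dist}(X(y,w_*),I_i)\le\delta_0\}.$$

This is a finite union of compact intervals. Shrink $\mathcal U$ so that $|X(y,w)-X(y,w_*)|\le\delta_0/2$ on $Y\times\mathcal U$. Then $X(y,w)\in I$ for $y\in Y^i$.

Let $Z$ be the set of lists $\zeta$ consisting of:

- for each $i\in\mathcal I_c$, the endpoints of intervals $[a_{ij},b_{ij}]\subset Y^i$, $j=0,\dots,N$;
- for each $i\in\mathcal I_a$, points $y_{ij}\in Y^i$ and masses $c_{ij}\ge0$, $j=0,\dots,N$, with $\sum_jc_{ij}=\mu_i$.

Thus $Z$ is a finite disjoint union of compact convex polytopes in some $\mathbb R^n$. For $(w,\zeta)\in\mathcal U\times Z$, define the signed measure

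$$\Xi(w,\zeta)=\sum_{i\in\mathcal I_c}\sum_j\int_{a_{ij}}^{b_{ij}}\delta_{\gamma_{y,w}}\,\rho_i(X(y,w))\,\partial_yX(y,w)\,dy+\sum_{i\in\mathcal I_a}\sum_jc_{ij}\,\delta_{\gamma_{y_{ij},w}}.\tag{4.1}$$

Write $r(y,w)=S(y,w)-u_w(X(y,w))\ge0$ for the regret of $\gamma_{y,w}$. Omitting the argument $w$ on the right, put

$$\begin{aligned}D(w,\zeta)={}&\sum_{i\in\mathcal I_c}\Big(|X(a_{i0})-\min I_i|+|X(b_{iN})-\max I_i|+\sum_{j<N}|X(b_{ij})-X(a_{i,j+1})|\Big)\\&+\sum_{i\in\mathcal I_c}\sum_j\max_{[a_{ij},b_{ij}]}r+\sum_{i\in\mathcal I_a}\sum_jc_{ij}\big(r(y_{ij})+|X(y_{ij})-x_i|\big).\end{aligned}$$

For signed measures on $\Gamma_R$ we use the norm

$$\|\nu\|_*=\sup\Big\{\int\varphi\,d\nu:\ |\varphi|\le R,\ \operatorname{Lip}\varphi\le1\Big\}.$$

It induces $d_1$ on probability measures, and $\|w_\nu\|\le C\|\nu\|_*$. Finally, set

$$F(w,\zeta)=w-w_{\Xi(w,\zeta)}\in E.$$

By Proposition 3.1(i) and the Lipschitz property of $u$, the maps $\Xi$, $D$ and $F$ are Lipschitz on $\mathcal U\times Z$.

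**Lemma 4.1.** *Let $w\in\mathcal U$.*

*(i) If $D(w,\zeta)=0$, then $\Xi(w,\zeta)$ is a best response to $w$.*

*(ii) There are $C,\beta,\epsilon_0>0$, independent of $w$, with the following property. Suppose that $\xi\in\mathcal P(\Gamma_R)$ is concentrated on paths starting in $I$ and that*

$$\epsilon:=\int r_w\,d\xi+d_1(e_0\sharp\xi,m_0)\le\epsilon_0.$$

*Then there is $\zeta\in Z$ such that*

$$\|\xi-\Xi(w,\zeta)\|_*+D(w,\zeta)\le C\epsilon^\beta .$$

*In particular, every best response to $w$ is of the form in (i).*

*Proof.* (i) Each $[a_{ij},b_{ij}]$ lies in $Y_w$, so $X$ is nondecreasing on it. The intervals $[X(a_{ij}),X(b_{ij})]$ therefore tile $I_i$. Hence (4.1) is a positive measure on optimal paths. A change of variables shows that its initial marginal is $m_0$.

(ii) *Correcting the initial marginal.* Couple $x\sim m_0$ with $\gamma\sim\xi$ so that the mean of $|x-\gamma(0)|$ is $d_1(e_0\sharp\xi,m_0)$. Replace $\gamma$ by $\gamma+x-\gamma(0)$ if $r_w(\gamma)+|x-\gamma(0)|\le1$, and by $\gamma^w_x$ otherwise. By (3.1), (3.2) and Markov's inequality, the new law is supported in $\Gamma_R$, lies within $C\epsilon$ of $\xi$, and has mean regret at most $C\epsilon$. So we may assume that $e_0\sharp\xi=m_0$ and $\int r_w\,d\xi\le C\epsilon$.

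*The absolutely continuous part.* Let $i\in\mathcal I_c$. By Proposition 3.1(iv), the set $\{y\in Y_w:X(y,w)\in I_i\}$ has at most $N$ components, all contained in $Y^i$. List them increasingly as $[a_{ij},b_{ij}]$, and fill the remaining places with copies of the last endpoint. The corresponding terms of $D$ vanish.

By Proposition 3.1(iii) with $h=0$, the map $X$ is strictly increasing on each component. So all but finitely many $x\in I_i$ have a unique optimal path, and the $i$-th term of (4.1) equals $\int_{I_i}\delta_{\gamma_x^w}\rho_i(x)\,dx$. By Lemma 3.2, the sum of these terms is within $C\epsilon^{1/2}$ of the part of $\xi$ that starts outside the atoms.

*The atoms.* Let $i\in\mathcal I_a$. Call a path from $x_i$ good if $r_w(\gamma)\le\epsilon^{1/2}$. The other paths from $x_i$ have mass at most $C\epsilon^{1/2}$.

For small $\epsilon_0$, a good path has $y=\gamma(T)\in Y$. Compare the pair given by Lemma 3.1 with $(\gamma_{y,w},P_{y,w})$, using Grönwall's lemma backwards from $T$. They are $C\epsilon^{1/4}$-close in $W^{1,\infty}$, and therefore

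$$\|\gamma-\gamma_{y,w}\|_\infty+|X(y,w)-x_i|+r(y,w)\le C\epsilon^{1/4}.$$

In particular $y\in Y^i$. By Proposition 3.1(iii), the final points of good paths can be divided into at most $N$ groups of diameter at most $C\epsilon^{1/(4k)}$.

Choose one point $y_{ij}$, $j\ge1$, from each group, and let $c_{ij}$ be the mass of the good paths ending in that group. Give the remaining mass to $y_{i0}=\gamma^w_{x_i}(T)$. Fill unused places with $y_{i0}$ and mass zero. This proves (ii) with $\beta=1/(4k)$, including the case $\epsilon=0$. ∎

The equilibria with field in $\mathcal U$ are thus described by the two equations $F=0$ and $D=0$. We reduce the first one without using the second.

**Proposition 4.1.** *Let $\zeta_0\in Z$ satisfy $F(w_*,\zeta_0)=0$. There are a bounded finite rank operator $Q$ on $E$, with range $E_0$, a closed Euclidean ball $\mathcal B\subset E_0\times\mathbb R^n$ centred at $s_0=(0,\zeta_0)$, and an analytic map $W\colon\mathcal B\to\mathcal U$ with $W(s_0)=w_*$, such that:*

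*(i) $F(W(s),\zeta)\in E_0$ for all $s=(\bar w,\zeta)\in\mathcal B$;*

*(ii) for $(w,\zeta)$ near $(w_*,\zeta_0)$, the point $s=(Q(w-w_*),\zeta)$ lies in $\mathcal B$ and*

$$\|w-W(s)\|\le C\|F(w,\zeta)\|.$$

*Proof.* Substitute $y=a_{ij}+\sigma(b_{ij}-a_{ij})$, $\sigma\in[0,1]$, in (4.1). The formula then makes sense for $\zeta$ near $Z$, and it shows that $F$ is analytic.

Let $\|w'\|\le1$. The derivative of $w_{\Xi(w,\zeta_0)}$ at $w_*$ in the direction $w'$ is a finite sum of integrals, or point values, of functions of the form

$$(t,x)\mapsto b_1\,K(x,\gamma_{y,w_*}(t))+b_2\,\partial_2K(x,\gamma_{y,w_*}(t))\,\partial_w\gamma_{y,w_*}[w'](t),$$

where $b_1$ and $b_2$ are uniformly bounded numbers. By Proposition 3.1(i), these functions are uniformly bounded and uniformly Lipschitz on $[0,T]\times\overline U$. The Arzelà–Ascoli theorem shows that $\partial_wF(w_*,\zeta_0)$ is the identity minus a compact operator. It is therefore Fredholm of index zero, and adding a suitable finite rank operator $Q$ makes it invertible.

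The map $(w,\zeta)\mapsto(F(w,\zeta)+Q(w-w_*),\zeta)$ has an analytic, Lipschitz local inverse $(\bar w,\zeta)\mapsto(\widetilde W(\bar w,\zeta),\zeta)$. Let $W$ be the restriction of $\widetilde W$ to $\bar w\in E_0$. Then

$$F(W(s),\zeta)=\bar w-Q(W(s)-w_*)\in E_0,$$

which is (i). Assertion (ii) follows from $w=\widetilde W(F(w,\zeta)+Q(w-w_*),\zeta)$. ∎

We call this construction a *chart*. On the compact set $\mathcal C=\mathcal B\cap(E_0\times Z)$, define

$$\widehat\Xi(s)=\Xi(W(s),\zeta),\qquad\widehat D(s)=|F(W(s),\zeta)|+D(W(s),\zeta),$$

where $|\cdot|$ is a Euclidean norm on $E_0$. Both maps are Lipschitz. By Proposition 3.1(ii),

$$u_w(x)=\min\{S(y,w):\ y\in Y,\ X(y,w)=x\}\quad\text{for }x\in I,\ w\in\mathcal U.$$

Since $X$, $S$ and $W$ are analytic, it follows that $(s,\zeta')\mapsto D(W(s),\zeta')$ is subanalytic on $\mathcal B\times Z$. Hence $\widehat D$ is subanalytic. By Lemma 4.1(i),

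$$\widehat D(s)=0\quad\Longrightarrow\quad\widehat\Xi(s)\in\mathcal E.\tag{4.2}$$

*Proof of the direct part of Theorem 2.1.* Let $\xi_*\in\mathcal E$ and $w_*=w_{\xi_*}$. The set $Z_0=\{\zeta\in Z:F(w_*,\zeta)=0\}$ is compact. Cover $\{w_*\}\times Z_0$ by finitely many of the neighbourhoods in Proposition 4.1(ii).

If $\xi\in\mathcal E$ is close to $\xi_*$, Lemma 4.1 gives $\zeta$ with $\xi=\Xi(w_\xi,\zeta)$ and $D(w_\xi,\zeta)=0$. Then $F(w_\xi,\zeta)=0$, so $F(w_*,\zeta)$ is small and $\zeta$ is close to $Z_0$. In one of the chosen charts we therefore have $w_\xi=W(s)$, $\widehat D(s)=0$ and $\xi=\widehat\Xi(s)$. By (4.2) and the compactness of $\mathcal E$, finitely many charts, indexed by $\nu$, satisfy

$$\mathcal E=\bigcup_\nu\widehat\Xi_\nu\big(\widehat D_\nu^{-1}(0)\big).\tag{4.3}$$

The moments $\Pi_{t,m}(\xi)=\int\gamma(t)^m\,d\xi$ separate the points of $\mathcal E$. Indeed, they determine the time marginals, hence the field and the final distribution, and an optimal path is determined by its final point.

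For each pair of charts, the functions

$$(s,s')\mapsto\Pi_{t,m}(\widehat\Xi_\nu(s))-\Pi_{t,m}(\widehat\Xi_{\nu'}(s'))$$

are analytic on $\mathcal C_\nu\times\mathcal C_{\nu'}$. By (S4), finitely many moments already separate the points of $\mathcal E$. The resulting map $\Pi$ is a continuous injection on a compact space, so it is a homeomorphism onto its image. That image is subanalytic by (4.3), and (S1) applies. ∎

*Proof of Theorem 2.2.* If the statement fails, there are $\xi_j\in\mathcal P(\Gamma_{R_0})$ such that, with $\epsilon_j=\operatorname{err}(\xi_j)$,

$$\operatorname{dist}(\xi_j,\mathcal E)>j\,\epsilon_j^{1/j}.\tag{4.4}$$

The left side is at most $2R$, so $\epsilon_j\to0$. By coercivity, $\int\|\dot\gamma\|_{L^p}^p\,d\xi_j$ is bounded, and $(\xi_j)$ is tight. Along a subsequence, $w_j=w_{\xi_j}$ therefore converges to some $w_*\in\mathcal W$.

Apply the constructions of this section at $w_*$. For large $j$, Lemma 4.1(ii) gives $\zeta_j\in Z$ with

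$$\|\xi_j-\Xi(w_j,\zeta_j)\|_*+D(w_j,\zeta_j)+\|F(w_j,\zeta_j)\|\le C\epsilon_j^\beta .$$

Here the third term is controlled by the first, since $w_j=w_{\xi_j}$. Along a further subsequence $\zeta_j\to\zeta_0$, and $F(w_*,\zeta_0)=0$.

In the chart at $\zeta_0$, put $s_j=(Q(w_j-w_*),\zeta_j)$. Proposition 4.1(ii) gives $\|w_j-W(s_j)\|\le C\epsilon_j^\beta$, whence

$$\|\xi_j-\widehat\Xi(s_j)\|_*+\widehat D(s_j)\le C\epsilon_j^\beta .$$

In particular $\widehat D(s_0)=0$. By (S2), $s_j$ lies within $C\epsilon_j^{\theta}$ of a zero of $\widehat D$, for some $\theta\in\,]0,\beta]$ independent of $j$. By (4.2), $\operatorname{dist}(\xi_j,\mathcal E)\le C\epsilon_j^\theta$. This contradicts (4.4) for large $j$. ∎

## 5. The finite mean field game approximation and fictitious play

### 5.1. A convergence rate without monotonicity

The bound on optimal velocities in Lemma 3.1 uses only bounds on $w$ and $\partial_xw$. By (H1), there is therefore a constant $C_*$ bounding the optimal controls for all fields $w_\xi$, $\xi\in\mathcal P(\Gamma)$, and all initial points within distance one of $\operatorname{supp}m_0$. Fix $C_{\rm b}>C_*$.

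We recall the scheme of [19] in dimension one. Let $\Delta t=T/N_t$, $t_k=k\Delta t$ and $\Delta x,\varepsilon>0$. Let $M_0$ be the image of $m_0$ under rounding to a nearest point of $\Delta x\,\mathbb Z$. For grid points $x$ and $y$, put

$$\alpha(k,x,y)=\frac1{B(t_k)}\Big(\frac{y-x}{\Delta t}-A(t_k,x)\Big),\qquad\mathcal S_{k+1}(x)=\{y:|\alpha(k,x,y)|\le C_{\rm b}(1+|x|)\}.$$

These sets are nonempty when $\Delta x/\Delta t$ is small. Given marginals $(M_k)$, set $V_{N_t}=g(\cdot,M_{N_t})$ and

$$V_k(x)=\min_{\pi\in\mathcal P(\mathcal S_{k+1}(x))}\sum_y\pi(y)\big[\Delta t\,\ell(t_k,\alpha(k,x,y),x,M_k)+V_{k+1}(y)+\varepsilon\log\pi(y)\big].\tag{5.1}$$

The minimizers define a Markov chain with initial law $M_0$. The family $(M_k)$ solves the finite game if it is the family of marginals of this chain. Solutions exist by Brouwer's theorem, as in [19, Theorem 4.1]. For any solution, let $\xi^\Delta$ be the law of the piecewise affine interpolation of the chain. Set

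$$h=\Delta t+\frac{\Delta x}{\Delta t}+\frac{\varepsilon|\log\Delta x|}{\Delta t}.$$

The condition $h\to0$ is the regime of [19, Theorem 4.2].

**Theorem 5.1.** *Assume (H1)–(H3) and let $C_{\rm b}>C_*$. There are $C,\theta,h_0>0$, depending on the game and on $C_{\rm b}$, such that for $h\le h_0$ every solution of the finite game satisfies*

$$\min_{\xi^*\in\mathcal E}d_1(\xi^\Delta,\xi^*)\le Ch^\theta .$$

*Proof.* An admissible step from $x$ has length at most $C\Delta t(1+|x|)$. By the discrete Grönwall lemma, as in [19, Lemma 3.1], admissible paths are uniformly Lipschitz and lie in a fixed ball $\Gamma_{R_0}$. In particular $w=w_{\xi^\Delta}$ is uniformly Lipschitz in time on $[-R,R]$.

Let $J^\Delta$ be the cost of a path in (5.1) without the entropy term. Since $M_k=e_{t_k}\sharp\xi^\Delta$, it is a Riemann sum for $J_w$, and $|J^\Delta-J_w|\le C\Delta t$ on admissible paths. At most $C/\Delta x$ moves are available at each step. Summing (5.1) along the chain therefore gives

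$$\int J_w\,d\xi^\Delta\le\int V_0\,dM_0+C\Delta t+\varepsilon N_t\log(C/\Delta x).\tag{5.2}$$

Let $x\in\operatorname{supp}M_0$. By (3.3), the velocity of $\gamma^w_x$ is uniformly Lipschitz in time. Round the points $\gamma_x^w(t_k)$ to the grid. The controls of the resulting path differ from the optimal ones by at most $C(\Delta t+\Delta x/\Delta t)$. Since $C_{\rm b}>C_*$, this path is admissible for small $h$. Testing (5.1) with the corresponding Dirac masses gives $V_0(x)\le u_w(x)+Ch$.

Together with (5.2) and $d_1(M_0,m_0)\le\Delta x$, this shows that $\operatorname{err}(\xi^\Delta)\le Ch$. Theorem 2.2 concludes the proof. ∎

**Remark 5.1.** Theorem 2.2 also quantifies, for our class of data, the many-player limit studied in [16]. Consider an open-loop Nash equilibrium of $n\ge2$ players who start in a fixed bounded set, each facing the empirical measure of the others. Let $\xi^n$ be the empirical measure of their paths. By (3.1) the paths are uniformly bounded, and by (3.2) each has regret at most $C/n$ for the field $w_{\xi^n}$. Hence

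$$\operatorname{dist}(\xi^n,\mathcal E)\le C\big(n^{-1}+d_1(e_0\sharp\xi^n,m_0)\big)^\theta .$$

### 5.2. Convergence of fictitious play

Assume also (H4). By Lemma 3.2, each $w\in\mathcal W$ has a unique best response $\mathbf{br}(w)$, and

$$d_1(\xi,\mathbf{br}(w))^2\le C\int r_w\,d\xi\quad\text{for }\xi\in\mathcal P(\Gamma_R)\text{ with }e_0\sharp\xi=m_0.\tag{5.3}$$

Fix $\xi_1$ with initial marginal $m_0$, concentrated on uniformly Lipschitz paths, and take $R_0$ so that $\xi_1\in\mathcal P(\Gamma_{R_0})$. For steps $\tau_n\in\,]0,1]$, define

$$\xi_{n+1}=(1-\tau_n)\xi_n+\tau_n\mathbf{br}(w_{\xi_n}).$$

Fictitious play corresponds to $\tau_n=1/(n+1)$.

**Theorem 5.2.** *Assume (H1)–(H4) and fix $\xi_1$ as above. There is $\bar\tau>0$ such that, if $\sum\tau_n=\infty$ and $\tau_n\le\bar\tau$ for large $n$, the whole sequence $(\xi_n)$ converges to some $\xi_*\in\mathcal E$. Moreover, there are $C,\beta>0$, which may depend on the sequence, such that*

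$$d_1(\xi_n,\xi_*)\le C(\tau_1+\dots+\tau_n)^{-\beta}.$$

*Proof. Step 1: the potential.* Let $J_0$ be the cost for the zero field, and set $\Phi(\xi)=\frac12\int(J_0+J_{w_\xi})\,d\xi$. By (H4),

$$\Big|\int(J_w-J_{w'})\,d\nu\Big|\le C\|w-w'\|\,\|\nu\|_* .\tag{5.4}$$

For measures of finite cost, the symmetry of $K$ gives $\Phi(\eta)-\Phi(\xi)=\frac12\int(J_{w_\xi}+J_{w_\eta})\,d(\eta-\xi)$. Hence

$$\Big|\Phi(\eta)-\Phi(\xi)-\int J_{w_\xi}\,d(\eta-\xi)\Big|\le Cd_1(\xi,\eta)^2.\tag{5.5}$$

Let $\eta=\mathbf{br}(w)$ and $\eta'=\mathbf{br}(w')$. By (5.3), the optimality of $\eta'$, and (5.4),

$$c\,d_1(\eta,\eta')^2\le\int J_w\,d(\eta'-\eta)\le\int(J_w-J_{w'})\,d(\eta'-\eta)\le C\|w-w'\|\,d_1(\eta,\eta').$$

So $\mathbf{br}$ is Lipschitz, and $0\le\int J_w\,d(\eta'-\eta)\le C\|w-w'\|^2$. Put

$$\Psi(w)=\Phi(\mathbf{br}(w)),\qquad\mathcal R(w)=\|w-w_{\mathbf{br}(w)}\|.$$

The residual $\mathcal R$ is Lipschitz. From (5.4) and (5.5) we obtain

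$$|\Psi(w')-\Psi(w)|\le C\mathcal R(w)\|w-w'\|+C\|w-w'\|^2.\tag{5.6}$$

*Step 2: a Łojasiewicz inequality.* Let $\xi_*\in\mathcal E$ and $w_*=w_{\xi_*}$, so that $\mathcal R(w_*)=0$. We claim that, for some $\vartheta\in\,]1/2,1[$,

$$|\Psi(w)-\Psi(w_*)|^\vartheta\le C\mathcal R(w)\quad\text{for }w\text{ near }w_*.\tag{5.7}$$

Take a chart at $\zeta_0\in Z_0$, and let $\psi=\Psi\circ W$ on $\mathcal B$. By Lemma 4.1, the graph of $\psi$ is

$$\big\{\big(s,\Phi(\Xi(W(s),\zeta'))\big):\ s\in\mathcal B,\ \zeta'\in Z,\ D(W(s),\zeta')=0\big\}.$$

Formula (4.1) shows that $\Phi\circ\Xi$ is analytic, so $\psi$ is subanalytic.

By (5.6), $\psi$ is Lipschitz, $\nabla\psi(s_0)=0$, and $|\nabla\psi(s)|\le C\mathcal R(W(s))$ wherever the gradient exists. Such points are dense. By (S3) and continuity, (5.7) holds for $w=W(s)$ with $s$ near $s_0$.

Now let $w$ be near $w_*$, and choose $\zeta$ with $D(w,\zeta)=0$. Then $\|F(w,\zeta)\|=\mathcal R(w)$ is small, so $\zeta$ is near $Z_0$. Cover $\{w_*\}\times Z_0$ by finitely many sufficiently small chart neighbourhoods, and take the largest of their exponents. In one of them, Proposition 4.1(ii) gives $w'=W(s)$ satisfying (5.7) and $\|w-w'\|\le C\mathcal R(w)$. Then $\mathcal R(w')\le C\mathcal R(w)$, and (5.6) gives $|\Psi(w)-\Psi(w')|\le C\mathcal R(w)^2$. This proves (5.7).

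*Step 3: finite length.* We use the descent argument of [1]. All iterates are supported in one compact set of uniformly Lipschitz paths. So $\epsilon_n=\operatorname{err}(\xi_n)$ and $\Phi(\xi_n)$ are bounded. If some $\epsilon_n$ vanishes, the sequence is constant from then on. Assume this does not happen.

By (5.3) and (5.5),

$$d_1(\xi_{n+1},\xi_n)\le C\tau_n\sqrt{\epsilon_n},\qquad\Phi(\xi_{n+1})\le\Phi(\xi_n)-\tau_n\epsilon_n+C_2\tau_n^2\epsilon_n,\tag{5.8}$$
$$\mathcal R(w_{\xi_n})\le C\sqrt{\epsilon_n},\qquad|\Phi(\xi_n)-\Psi(w_{\xi_n})|\le C\epsilon_n.\tag{5.9}$$

Take $\bar\tau=1/(2C_2)$. Then $\Phi(\xi_n)$ is eventually strictly decreasing, and $\sum\tau_n\epsilon_n<\infty$. Along a subsequence, $\epsilon_n\to0$ and $\xi_n$ converges to some $\xi_*$. By (5.3) and the continuity of $\mathbf{br}$, this limit is an equilibrium. By (5.9), $a_n=\Phi(\xi_n)-\Phi(\xi_*)$ eventually decreases to zero.

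Whenever $\xi_n$ is in a fixed small ball around $\xi_*$ and $n$ is large, (5.7) and (5.9) give $a_n^\vartheta\le C\sqrt{\epsilon_n}$. By concavity and (5.8),

$$a_n^{1-\vartheta}-a_{n+1}^{1-\vartheta}\ge\tfrac12(1-\vartheta)a_n^{-\vartheta}\tau_n\epsilon_n\ge c\,d_1(\xi_{n+1},\xi_n).$$

Choose a large index $n_0$ in the subsequence such that $d_1(\xi_{n_0},\xi_*)+a_{n_0}^{1-\vartheta}/c$ is smaller than the radius of the ball. By induction the sequence stays in the ball and has finite length. It thus converges to $\xi_*$, with $d_1(\xi_n,\xi_*)\le a_n^{1-\vartheta}/c$.

Finally, $a_{n+1}\le a_n-c\tau_na_n^{2\vartheta}$ for $n\ge n_0$. Convexity gives $a_{n+1}^{1-2\vartheta}\ge a_n^{1-2\vartheta}+c(2\vartheta-1)\tau_n$. Summing proves the rate with $\beta=(1-\vartheta)/(2\vartheta-1)$. ∎

## 6. Examples

In this section $T=1$, $\dot\gamma=\alpha$, $\ell=|a|^2/2$ and $m_0=\delta_0$. Optimal paths are segments travelled at constant speed. Equilibria can therefore be identified, homeomorphically, with the final distributions $\mu$ that are concentrated on the minimizers of $|x|^2/2+g(x,\mu)$.

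### 6.1. Example 1: every polyhedron occurs

We prove the converse in Theorem 2.1. A universality result for the components of finite games can be found in [2].

Let $\Sigma$ be a simplicial complex with vertices $1,\dots,q$. Define

$$\mathsf P(z)=\sum_{\sigma}\prod_{i\in\sigma}z_i,\qquad K_i(x,y)=\frac{\sin\pi(y-i)}{\pi(y-i)},\qquad\mathsf V(x)=(1+x^2)\prod_{i=1}^q\frac{(x-i)^2}{1+(x-i)^2},$$

where $\sigma$ runs over the nonempty subsets of $\{1,\dots,q\}$ that are not faces of $\Sigma$. Take

$$G(x,z)=\mathsf V(x)-x^2/2+\mathsf P(z)^2(x-1)^2 .$$

Then (H1)–(H3) hold. The set of minimizers of $x^2/2+G(x,z)$ is $\{1,\dots,q\}$ if $\mathsf P(z)=0$, and $\{1\}$ otherwise.

An equilibrium thus has the form $\mu=\sum_iz_i\delta_i$ with $z$ in the standard simplex, and then $K\mu=z$. If $\mathsf P(z)\neq0$, then $z=(1,0,\dots,0)$, where $\mathsf P$ vanishes, a contradiction. Conversely, every zero of $\mathsf P$ in the simplex gives an equilibrium. These zeros are the points whose support is a face of $\Sigma$. So $\mathcal E$ is homeomorphic to the polyhedron of $\Sigma$. ∎

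Two variants show the limits of the main theorems.

- Replace $\mathsf P$ by a smooth function whose zeros in the simplex form a Cantor set containing $(1,0,\dots,0)$. Then $\mathcal E$ is a Cantor set, so $C^\infty$ data do not suffice in Theorem 2.1.
- Take $G=x^{2n}(1+x^2)^{1-n}-x^2/2$. The only equilibrium is $\delta_0$, and the segment ending at $x$ has regret at most $x^{2n}$. Hence $\theta\le1/(2n)$, and no exponent in Theorem 2.2 is valid for all games.

### 6.2. Example 2: the plane

**Proposition 6.1.** *In dimension two, with the dynamics, running cost and initial distribution above, there are two games with analytic final costs of quadratic growth and bounded symmetric analytic kernels such that:*

*(i) the first has infinitely many components of equilibria;*

*(ii) the second is monotone and has a unique equilibrium, but satisfies no Hölder error bound.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The map $\phi(x)=xe^{(1-|x|^2)/2}$ takes values in the closed unit disc and fixes the unit circle $\mathbb S$ pointwise. Let $\lambda=1/100$ and

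$$K(x,y)=\sum_{j\ge1}\lambda^j\operatorname{Re}\big[(\phi(x)\overline{\phi(y)})^j\big],\qquad g_\pm(x,\mu)=\frac{(|x|^2-1)^2}{1+|x|^2}-\frac{|x|^2}2\pm K\mu(x).$$

Put $c_j=\int\phi^j\,d\mu$. Then $K\mu=f_\mu\circ\phi$, where $f_\mu(z)=\sum_j\lambda^j\operatorname{Re}(\bar c_jz^j)$ is harmonic. By the maximum principle, the minimizers of $|x|^2/2+g_\pm(x,\mu)$ are exactly the minimizers of $\pm f_\mu$ on $\mathbb S$. For $\mu\in\mathcal P(\mathbb S)$, set

$$\mathsf s(\mu)=\int f_\mu\,d\mu=\sum_j\lambda^j|c_j|^2 .$$

Let $\mu_n$ be uniform on the $n$-th roots of unity. Then $f_{\mu_n}(z)=\sum_{j\ge1}\lambda^{nj}\operatorname{Re}z^{nj}$ and $\mathsf s(\mu_n)=\lambda^n/(1-\lambda^n)$.

(i) For $g_-$, the equilibria are the measures on $\mathbb S$ with $\max_{\mathbb S}f_\mu=\mathsf s(\mu)$. Every $\mu_n$ is one of them.

At any equilibrium, $\mathsf s-f_\mu$ is nonnegative on $\mathbb S$ with mean $\mathsf s$. Its Fourier coefficients are bounded by $\mathsf s$, so $\lambda^j|c_j|\le2\mathsf s$. Since also $|c_j|\le1$, for every $n\ge1$ we have

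$$\mathsf s\le4\mathsf s^2\sum_{j\le n}\lambda^{-j}+\sum_{j>n}\lambda^j\le\frac{4\mathsf s^2\lambda^{-n}+\lambda^{n+1}}{1-\lambda}.$$

For $\mathsf s=\lambda^{n+1/2}$ this would give $1\le5\sqrt\lambda/(1-\lambda)$, which is false. So the continuous function $\mathsf s$ omits all the values $\lambda^{n+1/2}$ on the equilibrium set. These values separate the numbers $\mathsf s(\mu_n)$, and the $\mu_n$ lie in distinct components.

(ii) The coupling $g_+$ is monotone because $K$ is positive semidefinite. At an equilibrium, $\mathsf s(\mu)=\min_{\mathbb S}f_\mu\le0$, since $f_\mu$ has mean zero. Thus all $c_j$ vanish, and the uniform measure on $\mathbb S$ is the only equilibrium.

The segments with final distribution $\mu_n$ have exploitability at most $2\lambda^n/(1-\lambda^n)$. Their distance to the equilibrium is at least $c/n$. No Hölder bound is compatible with these two estimates. ∎
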